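\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PFS}{\mathrm{PFS}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\parskip=6pt
\title{Constant-Factor Bayes Optimality in Fixed-Budget\\ Best Feasible Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study identification of the best feasible arm under a hard sampling budget. Thompson sampling (TS) algorithms for this problem are justified by their asymptotic rate of posterior convergence, which does not control the probability of false selection (PFS). We give a posterior-based algorithm that competes with the Bayes-optimal policy in the PFS itself. If any policy attains PFS $\delta$ with $n$ samples, our algorithm attains PFS $(1+\epsilon)\delta$ and never uses more than $Cn/\epsilon^2$ samples. The constant $C$ is universal: it does not depend on $\delta$, the numbers of arms and constraints, the priors or the sampling distributions. The only assumption is independence across arms. We also show that top-two TS has no such guarantee, however it is tuned. It can require a budget larger by a factor of order $\log(1/\delta)/\log\log(1/\delta)$.
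\end{abstract}

\section{Introduction}

Best arm identification (BAI) asks an agent to find the best of $k$ alternatives from noisy samples that it allocates sequentially. Often an alternative must also meet requirements that can only be checked by sampling. A drug has to be safe as well as effective, and a cheap service design has to keep waiting times acceptable. The resulting problem is known as best feasible arm identification (BFAI). In its fixed-budget form, the objective is to make the probability of false selection (PFS) as small as possible with a given number of samples.

\citet{yang} proposed BFAI-TS, a top-two Thompson sampling (TS) algorithm for this problem, and showed that its rate of posterior convergence is optimal for normal rewards. That rate describes typical sample paths as the budget tends to infinity. A small PFS, on the other hand, is determined by rare paths on which the data mislead the agent. Under a prior, the policy that minimizes the PFS solves a dynamic program whose state space grows exponentially with $k$. This leaves a basic question: can a tractable rule, which looks only at the current posterior, come close to that policy at every budget?

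In this paper, we show that it can. Our algorithm, BFAI with capped Thompson sampling (BFAI-CTS), comes within a factor $1+\epsilon$ of the optimal PFS for budget $n$ while using $O(n/\epsilon^2)$ samples on every sample path. The comparison is multiplicative, so it remains informative when the optimal PFS is exponentially small. The hidden constant is universal. In particular, the budget contains no factor $\log k$, $\log(1/\delta)$ or $\log\log(1/\delta)$, where $\delta$ is the target PFS. The measures of an arm may be correlated, heavy-tailed, serially dependent or of unknown variance. We are not aware of an earlier guarantee of this kind, even for unconstrained BAI with normal priors and rewards.

A new algorithm is needed for this result. Top-two TS can spend a long time separating two leading arms that a third arm later overtakes, and this can happen repeatedly. We prove that BFAI-TS therefore loses an unbounded factor in the budget. BFAI-CTS avoids the loss by examining the highest plausible objective values first.

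\textbf{Related literature.} Top-two sampling and the criterion of posterior convergence are due to \citet{russo}; see also \citet{qin}. \citet{goldrudi} obtain half the optimal posterior rate for subset selection. In constrained ranking and selection, \citet{lee} and \citet{hunter} derive asymptotically efficient allocations. \citet{liwan} show that converging to a rate-optimal allocation can force the PFS at a fixed instance to decay subexponentially.

On the frequentist side, no algorithm attains the best static exponent at all instances, and the loss grows like $\log k$ \citep{carpentier,degenne,goldberger}. \citet{kth} and \citet{kjh} therefore study minimax exponents as the budget tends to infinity. Our benchmark is the best adaptive policy for the given prior at a finite budget.

On the Bayesian side, \citet{frazier} approximate the dynamic program by one-step lookahead. \citet{atsidakou}, \citet{kakq} and \citet{huang} obtain bounds and asymptotic rates for specific reward families. \citet{guha} approximate the expected value of the selected arm within a constant factor, which gives no control of a small error probability. Closest in spirit is the theorem of \citet{sellke} that, for independent arms, TS pulls suboptimal arms at most twice as often in expectation as any other policy. Our problem has a hard budget and a terminal error, so it requires control of events that are as rare as the optimal error itself.

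Several of our tools are borrowed. The prices in Section~\ref{sec:theory} are the prevailing charges of \citet{weber}, constructed as in \citet{bank}. The last phase of the algorithm is analyzed with the decision tree inequality of \citet{osss}, which \citet{blanc} applied to query strategies. We also use the blocking argument of \citet{hj}, the fair queueing idea of \citet{demers}, and optimistic thresholds in the spirit of \citet{kaufmann} and \citet{jourdan}.

\section{Problem Formulation}

Arm $i\in\{1,\ldots,k\}$ has a random parameter $\theta_i$, which determines its objective value $\mu_{i0}$ and its constraint values $\mu_{i1},\ldots,\mu_{im}$. The arm is feasible if $\mu_{ij}\le\gamma_j$ for $j=1,\ldots,m$. Its $N$th pull returns a sample $X_{i,N}$. All variables take values in standard Borel spaces, and their joint law is known. We assume only that
\[
(\theta_i,X_{i,1},X_{i,2},\ldots),\quad i=1,\ldots,k,\quad\text{are independent.}
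\]
Let $I^*$ be the feasible arm with the largest objective value, with ties resolved in favor of the smallest index. We set $I^*=0$ if no arm is feasible, and treat $0$ as an extra arm whose samples are blank. Taking $m=0$ gives BAI. The normal model of \citet{yang} is included by using the posterior after their initial samples as the prior.

A policy with budget $n$ makes at most $n$ adaptive, possibly randomized pulls and then selects an arm $J$. Its PFS is $\PP(J\neq I^*)$, where the probability includes the prior. Let $\PFS_n^*$ be the infimum of the PFS over these policies. We write $\FF_t$ for the history after $t$ pulls, $\PP_t$ for the posterior and $N_{t,i}$ for the number of pulls of arm $i$. We also write $P_{t,i}=\PP_t(I^*=i)$.

It is convenient to summarize each arm by one number. Let $y_i=\mu_{i0}$ if arm $i$ is feasible and $y_i=-\infty$ otherwise, and let $y_0=-\infty$. Take independent uniform variables $U_i$ and order the triples $(y_i,-i,U_i)$ lexicographically. The \emph{score} $s_i\in[0,1]$ is the average of the $k+1$ prior distribution functions of these triples, evaluated at the triple of arm $i$. The scores are independent, their priors have no atoms, and almost surely
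\[
I^*=\argmax_i s_i .
\]
Let $Q(u)=\PP(\max_i s_i\le u)$ be the prior distribution function of the best score. It is continuous. Only the order of the scores matters below. In the normal model, for example, the posterior tail probability of a score at a given objective level is a normal tail probability times the posterior probability of feasibility.

\section{BFAI-CTS Algorithm}

The algorithm takes a reference budget $n$, an error level $\delta>0$ and an accuracy $\epsilon\in(0,1]$. It never pulls an arm more than $n$ times. An arm is \emph{closed} once it has $n$ samples and is \emph{open} before that.

When arm $i$ closes during the first three phases, the algorithm draws one \emph{imputed score} $\tilde s_i$ from the posterior of $s_i$ and treats it as the truth. Let $V_t$ be the largest imputed score so far, with $V_t=-\infty$ if there is none. For $0<\alpha\le1/2$, define
\[
W_t(u)=\sum_{i\text{ open}}\PP_t(s_i>u)+\sum_{i\text{ closed}}\one\{\tilde s_i>u\},
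\qquad
a_t(\alpha)=\min\{u:W_t(u)\le\alpha\}.
\]
Thus $a_t(\alpha)$ is an optimistic estimate of the best score. If $a_t(\alpha)>V_t$, taking the left limit of $W_t$ gives
\begin{equation}\label{eq:mass}
\sum_{i\text{ open}}\PP_t\big(s_i\ge a_t(\alpha)\big)\ge\alpha .
\end{equation}

The first three phases \emph{share} pulls among the open arms in proportion to given weights. Each phase starts a clock at zero and gives every arm a credit of zero. The credits of the open arms grow at rates that are proportional to their weights and sum to one. When a credit reaches one, that arm is pulled, its credit is reset, and the weights and the stopping condition are updated. Ties are handled one pull at a time. The phase ends at clock time $100n$ unless it stops earlier. It therefore makes at most $100n$ pulls. Also, within a phase, an arm receives at most $\tau$ units of credit while it has fewer than $\tau$ samples.

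\begin{algorithm}[ht]
\caption{BFAI-CTS Algorithm}
\begin{algorithmic}
\REQUIRE $n\ge1$, $\delta>0$, $\epsilon\in(0,1]$
\STATE \textbf{Phase 1.} Share with weights $\PP_t(s_i\ge a_t(1/2))$. Stop if $a_t(1/2)\le V_t$.
\STATE Let $\hat a$ be the smallest value of $a_t(1/2)$ in this phase, including its first and last values.
\STATE Set $\alpha\leftarrow\min\{1/2,\ 100\sqrt{\delta/Q(\hat a)}\}$, where $\delta/0=\infty$.
\STATE \textbf{Phase 2.} Share with weights $\PP_t(s_i\ge a_t(\alpha))$. Stop if $a_t(\alpha)\le V_t$.
\STATE \textbf{Phase 3.} Fix $v\leftarrow V_t$. Share with weights $\PP_t(s_i>v)$. Stop if all open arms have weight $0$.
\STATE \textbf{Phase 4.} Discard the imputed scores.
\FOR{ten rounds}
\STATE Set $L\leftarrow\argmax_i P_{t,i}$ and pull arm $L$ until it is closed.
\STATE Make $B=\lceil410n/\epsilon^2\rceil$ pulls, each time drawing an open arm $i$ with probability proportional to the current $P_{t,i}$. End the round if $P_{t,i}=0$ for all open arms.
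\ENDFOR
\ENSURE $\argmax_i P_{t,i}$
\end{algorithmic}
\end{algorithm}

Phase 1 checks whether the best score is surprisingly low. If it is, the algorithm is in a rare situation where a larger conditional error is affordable, and it chooses a larger $\alpha$. Phase 2 searches downward from the highest plausible scores until it closes an arm that is unlikely to be beaten. Phase 3 looks for the few arms that do beat it. These three phases already bring the PFS to $O(\delta)$. Phase 4 is TS restricted to the open arms, and it reduces the constant to $1+\epsilon$.

All the sampling probabilities are obtained from one-dimensional distribution functions and integrals. The algorithm does no lookahead, and it uses the sampling distributions only to update the posterior.

\section{Theoretical Results}\label{sec:theory}

In this section we compare BFAI-CTS and BFAI-TS with the optimal policy. We first define a lower bound on $\PFS_n^*$ that is built from one-arm problems.

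Fix $u$ with $Q(u)>0$, and let $\PP^u$ be the law conditioned on $\max_i s_i\le u$. The arms remain independent under $\PP^u$. For $N<n$, put
\[
w_i(N)=\PP(s_i>u\mid X_{i,1},\ldots,X_{i,N}),\qquad o_i(N)=\frac{w_i(N)}{1-w_i(N)},
\]
and put $o_i(n)=0$. For $N=n-1,\ldots,0$, let $G_i(N)$ be the solution $g\ge0$ of
\begin{equation}\label{eq:index}
\EE^u\Bigg[\sum_{N'=N}^{n-1}\min\{g,G_i(N+1),\ldots,G_i(N')\}\ \Bigg|\ X_{i,1},\ldots,X_{i,N}\Bigg]=o_i(N).
\end{equation}
The first summand is $g$, so the left side increases continuously and strictly from $0$ to $\infty$, and the solution is unique. On the $\PP^u$-null event $w_i(N)=1$ we set $G_i(N)=\infty$.

The \emph{prices} of arm $i$ are $c_i(N)=\min_{N'\le N}G_i(N')$ for $0\le N<n$. With $c_i(n)=0$ and $\lambda\ge0$, the stopping time
\[
\tau_i(\lambda)=\min\{N:c_i(N)\le\lambda\}
\]
equals the number of prices of arm $i$ that exceed $\lambda$. Pool the prices of all arms, and let $R$ be the sum of all but the $2n$ largest. Define
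\[
\hat\delta_n=\sup_{u:\,Q(u)>0}Q(u)\,\EE^u[R].
\]
Since $R=\int_0^\infty(\sum_i\tau_i(\lambda)-2n)^+d\lambda$, this number involves only one-arm recursions and convolutions.

\begin{theorem}\label{thm:main}
For every model with independent arms and every $n\ge1$, we have $\hat\delta_n\le\PFS_n^*$. BFAI-CTS makes at most $4500\,n/\epsilon^2$ pulls on every sample path. For every positive $\delta\ge\hat\delta_n$, its PFS satisfies
\[
\PFS\le\PFS_n^*+\epsilon\max\{\delta,\PFS_n^*\}.
\]
\end{theorem}

The theorem can be used in two ways. An agent with a target $\delta$ may simply run the algorithm with that value. If any policy meets the target with budget $n$, the algorithm has $\PFS\le(1+\epsilon)\delta$. An agent without a target may use $\delta=\hat\delta_n$, or a sufficiently small $\delta$ if $\hat\delta_n=0$. This gives
\[
\PFS\le(1+\epsilon)\,\PFS_n^*
\]
whenever $\PFS_n^*>0$. If $\PFS_n^*=0$, the PFS can be made arbitrarily small without increasing the budget.

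Theorem~\ref{thm:main} also bounds error exponents. If $\PFS_n^*\le\exp(-\Gamma n+o(n))$, then BFAI-CTS with total budget $T$ and $\epsilon=1$ attains $\PFS\le\exp(-\Gamma T/4500+o(T))$. Suppose in addition that each $\theta_i$ ranges over a finite set and has a uniform prior. The error probability at any instance is then at most the PFS times the number of instances. So the algorithm attains a universal fraction of the frequentist minimax exponent over that class.

Next we show that top-two TS cannot replace BFAI-CTS. When some arm is known to be feasible, BFAI-TS with parameter $\beta$ pulls arm $i$ with probability
\begin{equation}\label{eq:ttts}
\phi_{t,i}=P_{t,i}\Big(\beta+(1-\beta)\sum_{j\ne i}\frac{P_{t,j}}{1-P_{t,j}}\Big).
\end{equation}

\begin{theorem}\label{thm:lower}
Let $k\ge3$ and let $n$ be a sufficiently large multiple of $12k$. There is a model with $k$ independent arms and one constraint in which $\PFS_n^*=0$, while BFAI-TS has
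\[
\PFS\ge(6k)^{-5k}\qquad\text{after }(k-2)n/12\text{ pulls.}
\]
This holds for every selection rule and every $\beta\in[0,1]$, even if $\beta$ is retuned from the history before each pull.
\end{theorem}

To reach PFS $\delta$, BFAI-TS may therefore need $\Omega(\log(1/\delta)/\log\log(1/\delta))$ times the optimal budget, however large that budget is. BFAI-CTS needs a constant multiple. The samples in this example are not identically distributed, and we do not claim the same lower bound for normal rewards.

\section{Conclusion}

For independent arms, a rule based on the current posterior matches the Bayes-optimal fixed-budget PFS within a factor $1+\epsilon$, at the cost of a constant factor in the budget. The guarantee holds at every budget and error level, with or without stochastic constraints. Top-two TS does not have this property.

The contribution is theoretical. We have not optimized the constant $4500$, and the bound improves on pulling every arm $n$ times only when $k$ is large. Finding the best constant and the best dependence on $\epsilon$, and testing tuned versions of the algorithm numerically, remain open.

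\appendix

\section{Preliminaries}

\subsection{Notations}

\begin{tabular}{ll}
$s_i$, $\tilde s_i$ & score and imputed score of arm $i$;\\
$Q(u)$, $\PP^u$ & prior probability that all scores are at most $u$, and the law given this event;\\
$W_t(u)$, $V_t$ & posterior expected number of imputed scores above $u$, and the largest one drawn;\\
$a_t(\alpha)$ & smallest $u$ with $W_t(u)\le\alpha$;\\
$w_i(N)$, $o_i(N)$ & posterior probability and odds of $s_i>u$ after $N$ samples of arm $i$;\\
$c_i(N)$, $\tau_i(\lambda)$ & prices of arm $i$, and the number of them above $\lambda$;\\
$R$ & sum of all prices except the $2n$ largest.
\end{tabular}

All policies are run on the same sequences $(X_{i,N})$, with independent internal randomness. In a sharing phase, the clock time of the next pull is determined by the history. Hence the number of pulls made by a given clock time is a stopping time.

\subsection{Important Lemmas}

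\begin{lemma}\label{lem:product}
Run any policy under any law that makes the arms independent. Given the history at a bounded stopping time, the arms are independent, and each has its conditional law given its own observations. If $Z_i(N)$ is a nonnegative martingale (supermartingale) for the observations of arm $i$, then any product of the processes $Z_i(N_{t,i})$ over distinct arms is a martingale (supermartingale).
\end{lemma}

\begin{proof}
Use induction on $t$. Given the history, the choice of the next arm carries no information about the arms. The new observation changes only the conditional law, and the factor, of the arm pulled.
\end{proof}

We will also use the following union bound. If independent events have probabilities summing to at most $p$, then
\begin{equation}\label{eq:count}
\PP(\text{at least $r$ of them occur})\le p^r/r! .
\end{equation}

In the next lemma, arm $i$ may close after $n_i\le n$ samples. Its odds and prices are then defined with $n_i$ in place of $n$, while $R$ still omits the $2n$ largest prices.

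\begin{lemma}\label{lem:price}
Let the arms be independent and let $Q(u)>0$. Then $o_i$ is a supermartingale under $\PP^u$, and the following hold.
\begin{enumerate}
\item[(i)] For every $\lambda\in[0,\infty)$,
\[
\PP\big(s_i>u,\ \tau_i(\lambda)<n_i\big)\le\EE^u\big[o_i(\tau_i(\lambda))\big]=\EE^u\sum_Nc_i(N)\one\{c_i(N)\le\lambda\}.
\]
\item[(ii)] For every policy that makes at most $2n$ pulls,
\[
Q(u)\,\EE^u[R]\le\PP(\text{exactly one score exceeds $u$, and the policy leaves that arm open}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $N<n_i$, $o_i(N)$ is a constant times the likelihood ratio of $\{s_i>u\}$ against $\{s_i\le u\}$. It is therefore a nonnegative supermartingale under $\PP^u$, and setting $o_i(n_i)=0$ preserves this property. By \eqref{eq:index},
\begin{equation}\label{eq:rep}
o_i(N)\ge\EE^u\Big[\sum_{N'\ge N}c_i(N')\ \Big|\ X_{i,1},\ldots,X_{i,N}\Big],
\end{equation}
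with equality when $c_i(N)=G_i(N)$ or $N=n_i$. One of these two conditions holds at $N=\tau=\tau_i(\lambda)$, which gives the identity in (i). On $\{\tau<n_i\}$ we have $G_i(\tau)\le\lambda$, so $w_i(\tau)<1$. Hence
\[
\PP(s_i>u,\ \tau<n_i)=\EE\big[(1-w_i(\tau))\,o_i(\tau);\ \tau<n_i\big]=\PP(s_i\le u)\,\EE^u[o_i(\tau)],
\]
which completes (i).

For (ii), let $N_j$ be the final sample counts of the policy, and let $w_j$ be the final posterior probability of $s_j>u$. The probability that only $s_i$ exceeds $u$ and arm $i$ is open equals
\[
\EE\Big[w_i\prod_{j\ne i}(1-w_j);\ N_i<n_i\Big]
\ge\EE\Big[o_i(N_i)\prod_j(1-w_j);\ w_i<1\Big]=Q(u)\,\EE^u[o_i(N_i)].
\]
Sum over $i$ and apply \eqref{eq:rep} and Lemma~\ref{lem:product}. The result is at least $Q(u)\,\EE^u\sum_i\sum_{N\ge N_i}c_i(N)$. The double sum omits at most $2n$ prices, so it is at least $R$.
\end{proof}

\begin{lemma}[\citealp{osss}]\label{lem:osss}
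Let $\xi$ have finitely many independent coordinates and let $\xi'$ be an independent copy. Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ replaced by $\xi'_i$. Let $f$ and $g$ take finitely many values, and suppose that $g$ is computed by a decision tree that reads coordinate $i$ with probability $d_i$. Then
\[
\PP\big(g(\xi)\ne f(\xi')\big)\le\PP\big(g(\xi)\ne f(\xi)\big)+\sum_id_i\,\PP\big(f(\xi)\ne f(\xi^{(i)})\big).
\]
\end{lemma}

\begin{proof}
We recall the argument. Let $i_1,\ldots,i_r$ be the coordinates read on input $\xi$. Let $\zeta^j$ agree with $\xi$ on $i_{j+1},\ldots,i_r$ and with $\xi'$ elsewhere. Then $\zeta^r=\xi'$, and $(g(\xi),\zeta^0)$ has the same law as $(g(\xi),\xi)$. Given the first $j-1$ readings, and given that $i_j=i$, the pair $(\zeta^{j-1},\zeta^j)$ has the law of $(\xi,\xi^{(i)})$. A union bound over the steps proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

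Fix any policy $\pi$ with budget $n$. Let $J^\pi$ be its selection and $\delta_\pi$ its PFS. Let $\pi^+$ run $\pi$ and then pull $J^\pi$ until it is closed. This policy makes at most $2n$ pulls and leaves $I^*$ open with probability at most $\delta_\pi$. Lemma~\ref{lem:price}(ii) gives $\hat\delta_n\le\delta_\pi$, and hence $\hat\delta_n\le\PFS_n^*$.

For the analysis, draw $\tilde s_i$ in advance for every arm, from the posterior given $X_{i,1},\ldots,X_{i,n}$. Reveal it to the algorithm together with the $n$th sample. The imputed scores and the first $n$ samples have the same joint law as the true scores and those samples. With $\tilde I=\argmax_i\tilde s_i$, it follows that
\begin{equation}\label{eq:impute}
\PP(J^\pi\ne\tilde I)=\delta_\pi,\qquad\PP(\tilde I\ne I^*)\le2\delta_\pi .
\end{equation}

Put $\Delta=10^4\delta$. Say that Phase 2 \emph{succeeds} if $a_t(\alpha)\le V_t$ at its end. The theorem follows from three propositions.

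\begin{proposition}\label{prop:search}
If $\delta\ge\hat\delta_n$, then $\EE[\alpha^4]\le\Delta$, and Phase 2 fails with probability at most $37.5\Delta$.
\end{proposition}

\begin{proposition}\label{prop:needle}
The probability that Phase 2 succeeds and $\tilde I$ is open after Phase 3 is at most $14\delta_\pi+\EE[\alpha^4]/2$.
\end{proposition}

\begin{proposition}\label{prop:polish}
Let $p$ and $p'$ be the values of $\EE[1-\max_iP_{t,i}]$ before and after a round of Phase 4. Then $p'\le\delta_\pi+\epsilon p/4$.
\end{proposition}

The first two propositions involve only imputed scores, so in their proofs we write $s_i$ for $\tilde s_i$. With this convention, $W_t(u)=\sum_i\PP_t(s_i>u)$, where the sum runs over all arms.

\subsection{Proof of Proposition \ref{prop:search}}

The claim is trivial if $\Delta\ge1$, so assume $\Delta<1$.

\textbf{Step 1: Levels.} Say that $u$ is \emph{reached} at time $t$ if $W_t(u)\le1/2$. In that case $\PP_t(\max_is_i\le u)\ge1/2$. By considering the first such time, we see that $u$ is ever reached with probability at most $2Q(u)$. Moreover, $u$ is reached in Phase 1 exactly when $\hat a\le u$. Hence $\PP(Q(\hat a)\le y)\le2y$ for all $y$, and $\PP(\alpha>x)\le2\Delta/x^2$. Therefore
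\[
\EE[\alpha^4]\le\int_0^{1/2}4x^3\,\frac{2\Delta}{x^2}\,dx=\Delta .
\]

Let $\bar l$ be the smallest positive integer with $\Delta\bar l^{\,2}\ge1$. For $1\le l\le\bar l$, put
\[
u_l=\max\{u\in[0,1]:Q(u)\le\Delta l^2\}.
\]
Then $Q(u_l)=\Delta l^2$ for $l<\bar l$, and $u_{\bar l}=1$. Let $\hat l=\min\{l:\hat a\le u_l\}$. If $\hat l\ge2$, then $\alpha\ge1/\hat l$. The event $E_1=\{\hat l=1\}$ has probability at most $2\Delta$.

\textbf{Step 2: Concentration at one level.} Fix $l<\bar l$ and use the odds and prices for $u=u_l$. Put
\[
\eta=\frac1{100\sqrt l},\qquad\lambda=\frac{\eta}{l\,n},\qquad\tau_i=\tau_i(\lambda).
\]
Since $\delta\ge\hat\delta_n$, we have $\EE^u[R]\le\delta/Q(u)=\eta^2/l$. If $\sum_i\tau_i\ge3n$, then $R\ge n\lambda$. Markov's inequality gives $\PP^u(\sum_i\tau_i\ge3n)\le\eta$.

The $\tau_i$ are independent and at most $n$. Scan the arms in order, and start a new block whenever the sum in the current block reaches $3n$. Each block has sum less than $4n$. Given the previous blocks, a further block is completed with probability at most $\eta$. Thus
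\begin{equation}\label{eq:volume}
\PP^u\Big(\sum_i\tau_i\ge32n\Big)\le\eta^8 .
\end{equation}

Next, Lemma~\ref{lem:price}(i) gives $\sum_i\EE^u[o_i(\tau_i)]\le\EE^u[R]+2n\lambda\le3\eta/l$. By optional sampling,
\[
H_i(N)=\EE^u\big[o_i(\max\{N,\tau_i\})\mid X_{i,1},\ldots,X_{i,N}\big]
\]
is a supermartingale under $\PP^u$. Let $Z_i(N)$ be $\min\{1,32l\,H_i(N)\}$, stopped when it first equals one. This is also a supermartingale, and $\sum_iZ_i(0)\le96\eta$.

Call arm $i$ \emph{low} if $s_i\le u_l$, and put
\[
\Phi_t=\prod_{i\text{ low}}\Big(1+\frac{Z_i(N_{t,i})}{96\eta}\Big).
\]
Under any of the laws $\PP$, $\PP^{u_l}$ and $\PP^{u_{l+1}}$, condition on the set of low arms. The arms are then independent, and each low arm has its law under $\PP^{u_l}$. By Lemma~\ref{lem:product}, $\Phi_t$ is a supermartingale, and $\Phi_0\le e$. Since $1+bz\ge(1+b)^z$ for $b\ge0$ and $z\in[0,1]$,
\begin{equation}\label{eq:phi}
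\sum_{i\text{ low}}Z_i(N_{t,i})\ge8\quad\Longrightarrow\quad\Phi_t\ge(96\eta)^{-8}.
\end{equation}
For $j\in\{1,2\}$, define the event
\[
\mathcal B_{l,j}=\Big\{\sum_{i\text{ low}}\tau_i\ge32n\Big\}\cup\Big\{\sum_{i\text{ low}}Z_i(N_{t,i})\ge8\text{ at some time in Phase }j\Big\}.
\]
By \eqref{eq:volume}, \eqref{eq:phi} and the maximal inequality for nonnegative supermartingales,
\begin{equation}\label{eq:B1}
\PP^{u_l}(\mathcal B_{l,1})\le\eta^8+e(96\eta)^8\le2l^{-4}.
\end{equation}

\textbf{Step 3: Time spent above a level.} Consider Phase $j\in\{1,2\}$, and write $a_t$ for its threshold. Suppose that its parameter, $1/2$ or $\alpha$, is at least $1/(2l)$. We claim that outside $\mathcal B_{l,j}$,
\begin{equation}\label{eq:time}
\text{clock time in Phase $j$ with }a_t>u_l\ \le\ 2n\big(39+\#\{i:s_i>u_l\}\big).
\end{equation}
While the phase is running, the open arms have total weight at least $1/(2l)$ by \eqref{eq:mass}. Call an open arm \emph{settled} if it is low, $N_{t,i}\ge\tau_i$ and $Z_i(N_{t,i})<1$. When $a_t>u_l$, a settled arm has weight at most
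\[
w_i(N_{t,i})\le o_i(N_{t,i})=\frac{Z_i(N_{t,i})}{32l}.
\]
The settled arms thus have total weight less than $1/(4l)$, so at least half of the credit goes to the other arms.

These other arms are of three kinds. Low arms with $N_{t,i}<\tau_i$ receive less than $32n$ credit in total. At most seven low arms have $Z_i=1$ by the end of the phase, and each receives at most $n$. Each arm that is not low also receives at most $n$. This proves \eqref{eq:time}.

\textbf{Step 4: Phase 2 reaches no new level.} Let $E_2$ be the event that some $u_l$ with $l<\hat l$ is reached in Phase 2. By considering the first time that $u_l$ is reached,
\[
\PP(\hat l>l,\ u_l\text{ is reached in Phase 2})\le2Q(u_l)\,\PP^{u_l}(\hat l>l).
\]
Under $\PP^{u_l}$, the event $\hat l>l$ implies $a_t(1/2)>u_l\ge V_t$ throughout Phase 1. That phase then runs for clock time $100n>78n$, and \eqref{eq:time} shows that $\mathcal B_{l,1}$ occurs. By \eqref{eq:B1},
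\[
\PP(E_2)\le\sum_{l\ge1}2\Delta l^2\cdot2l^{-4}\le7\Delta .
\]

\textbf{Step 5: Reached levels behave well.} For $l<\bar l$, let $\mathcal C_l$ be the event that at least four scores lie in $(u_l,u_{l+1}]$. Put
\[
E_3=\bigcup_{l<\bar l}\Big(\{\hat l\le l+1\}\cap(\mathcal B_{l,2}\cup\mathcal C_l)\Big).
\]
Fix $l$ and write $u'=u_{l+1}$. On $\{\hat l\le l+1\}$, let $\rho$ be the first time that $u'$ is reached. This time lies in Phase 1.

Suppose that, given $\FF_\rho$, a variable $Y\ge0$ is a nondecreasing function of variables $Y_i\ge0$, where $Y_i$ depends only on arm $i$ and vanishes when $s_i>u'$. Conditioning on $s_i\le u'$ makes $Y_i$ stochastically larger. Since the arms are independent given $\FF_\rho$,
\[
\EE[Y\mid\FF_\rho]\le\EE[Y\mid\FF_\rho,\max_is_i\le u']\le2\,\EE\big[Y\one\{\max_is_i\le u'\}\mid\FF_\rho\big].
\]
Consequently,
\begin{equation}\label{eq:transfer}
\EE[Y;\ \hat l\le l+1]\le2Q(u')\,\EE^{u'}[Y;\ \hat l\le l+1].
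\end{equation}
We bound the last expectation for three choices of $Y$.
\begin{itemize}
\item For $Y=\one\{\sum_{i\text{ low}}\tau_i\ge32n\}$, it is at most $\eta^8$. Indeed, conditioning every arm to be low makes the sum stochastically larger, and \eqref{eq:volume} applies.
\item For $Y=\Phi_\rho$, it is at most $e$ by optional stopping.
\item For $Y=\one_{\mathcal C_l}$, it is at most $\frac23l^{-4}$. This follows from \eqref{eq:count} and
\[
\sum_i\PP^{u'}(s_i>u_l)\le\log\big(Q(u')/Q(u_l)\big)\le2/l .
\]
\end{itemize}
Phase 2 takes place after $\rho$. By \eqref{eq:phi} and the maximal inequality applied from time $\rho$, the probability that $\hat l\le l+1$ and the second event in $\mathcal B_{l,2}$ occurs is at most $(96\eta)^8\,\EE[\Phi_\rho;\ \hat l\le l+1]$. Combining these bounds with \eqref{eq:transfer} gives
\[
\PP(E_3)\le\sum_{l\ge1}2\Delta(l+1)^2\Big(2+\frac23\Big)l^{-4}\le28\Delta .
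\]

\textbf{Step 6: Phase 2 succeeds.} Call a clock time of Phase 2 \emph{crowded} if at least four scores exceed $a_t(\alpha)$. Since $W_t(a_t(\alpha))\le\alpha$, \eqref{eq:count} shows that the expected total length of the crowded times is at most $100n\,\EE[\alpha^4]/24$.

Suppose that none of $E_1,E_2,E_3$ occurs and that some times are not crowded. Let $z$ be the smallest threshold used at those times. Then $z$ is reached in Phase 2. Since $E_1$ and $E_2$ do not occur, $z\in(u_l,u_{l+1}]$ for some $l$ with $l+1\ge\hat l\ge2$. In particular, $\alpha\ge1/(l+1)\ge1/(2l)$.

At most three scores exceed $z$, and $\mathcal C_l$ does not occur, so at most six scores exceed $u_l$. The event $\mathcal B_{l,2}$ does not occur either. By \eqref{eq:time}, the times that are not crowded have total length at most $90n$.

If Phase 2 fails, it runs for clock time $100n$. Outside $E_1\cup E_2\cup E_3$, the crowded times must then have length at least $10n$. By Markov's inequality, this has probability at most $10\,\EE[\alpha^4]/24\le\Delta/2$. The total failure probability is at most $(2+7+28+0.5)\Delta$. \qed

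\subsection{Proof of Proposition \ref{prop:needle}}

Condition on a history $\FF$ at which Phase 2 has succeeded. Until the last paragraph, all probabilities are conditional on $\FF$. We consider only the arms that are open at this point and count their samples from here, so arm $i$ has $n_i\le n$ samples left.

We have $\sum_i\PP(s_i>v)\le\alpha\le1/2$, so all scores are at most $v$ with probability at least $1/2$. Construct the prices for this conditional law and the threshold $u=v$. Given $\FF$, the policy $\pi^+$ reads at most $2n$ new samples. Lemma~\ref{lem:price}(ii) yields
\begin{equation}\label{eq:condR}
\EE^v[R]\le2\delta(\FF),\qquad\text{where }\delta(\FF)=\PP(J^\pi\ne\tilde I\mid\FF).
\end{equation}

Evaluate the prices along the complete sample sequences, including the samples that the algorithm never sees. In all order statistics below, pad the list with zeros if necessary. Let $\Lambda$ be the $(6n)$th largest price. Among the arms other than $i$, let $\Lambda_i$ be the $(6n)$th largest price and $\Lambda_i'$ the $(5n)$th largest. An arm has at most $n$ prices, so
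\[
\Lambda_i\le\Lambda\le\Lambda_j'\quad\text{for all }i,j,\qquad\text{and}\qquad\sum_j\tau_j(\Lambda_i)\le7n .
\]

Let $N_j(x)$ be the count of arm $j$ at clock time $x\in[0,100n]$, with the state frozen if the phase stops. Define
\[
S(x)=\sum_jw_j(N_j(x))\one\{N_j(x)<n_j\},\qquad
D(x,\lambda)=\sum_jw_j(N_j(x))\one\{\tau_j(\lambda)\le N_j(x)<n_j\}.
\]
The function $D(x,\lambda)$ is nondecreasing in $\lambda$.

Fix $i$. When $S(x)>2D(x,\Lambda_i)$, more than half of the credit goes to arms $j$ with $N_j(x)<\tau_j(\Lambda_i)$. These times have total length at most $14n$. Hence
\begin{equation}\label{eq:avg}
\one\{s_i>v,\ N_i(100n)<n_i\}\le\frac1{86n}\int_0^{100n}\one\{s_i>v,\ N_i(x)<n_i,\ S(x)\le2D(x,\Lambda_i)\}\,dx .
\end{equation}
Given the history at clock time $x$ and the complete sequences of all other arms, the probability of $s_i>v$ is $w_i(N_i(x))$ if arm $i$ is open. The other two conditions in the integrand are determined by this information. So the expectation of the integrand, summed over $i$, is at most
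\begin{align*}
\EE\big[S(x)\one\{S(x)\le2D(x,\Lambda)\}\big]&\le2\,\EE[D(x,\Lambda)]\\
&\le2\sum_j\EE\big[w_j(N_j(x))\one\{\tau_j(\Lambda_j')\le N_j(x)<n_j\}\big]\\
&\le2\sum_j\PP\big(s_j>v,\ \tau_j(\Lambda_j')<n_j\big).
\end{align*}
The last step uses the same conditioning for arm $j$.

To bound this sum, form \emph{modified} sequences by replacing every arm with $s_j>v$ by an independent copy conditioned on $s_j\le v$. The modified sequences have law $\PP^v$. Let $\Lambda_j^0$ be the $(3n)$th largest modified price among the arms other than $j$. It is independent of arm $j$ and of its replacement.

If at most two arms other than $j$ were replaced, then $\Lambda_j'\le\Lambda_j^0$. By \eqref{eq:count}, the opposite case has probability at most $\alpha^3/6$, independently of arm $j$. Lemma~\ref{lem:price}(i) now gives
\[
\sum_j\PP\big(s_j>v,\ \tau_j(\Lambda_j')<n_j\big)\le\frac{\alpha^4}6+\EE^v\sum_{j,N}c_j(N)\one\{c_j(N)\le\Lambda_j^0\}.
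\]
Let $g$ be the $(3n)$th largest of all modified prices. For the modified sequences, $\Lambda_j^0\le g$ and $R\ge ng$. The last sum is therefore at most $R+2ng\le3R$.

Together with \eqref{eq:condR} and \eqref{eq:avg}, this bounds the expected number of arms that have $s_i>v$ and remain open by
\[
\frac{200}{86}\Big(6\delta(\FF)+\frac{\alpha^4}6\Big)\le14\delta(\FF)+\frac{\alpha^4}2 .
\]
If $\tilde I$ remains open, it is almost surely one of these arms. Averaging over $\FF$ and using \eqref{eq:impute} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:polish}}

We return to the true scores. Condition on the history $\FF$ at which arm $L$ has been closed, and let $q=\PP(I^*\ne L\mid\FF)$. Then $\EE[q]=p$. It suffices to show that the conditional error probability after the round is at most $\PP(J^\pi\ne I^*\mid\FF)+\epsilon q/4$. This is clear if $q=0$, so assume $q>0$.

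Consider the following auxiliary process, indexed by steps $t=0,1,\ldots$. At each step, draw scores $s'$ from the posterior and let $J_t=\argmax_is_i'$. Pull $J_t$ if it is open, and do nothing otherwise. Its first $B$ pulls have the same law as the remaining pulls of the round, and we identify the two. Put $h=\lceil16n/(\epsilon q)\rceil$.

\textbf{Step 1: The error after $h$ steps.} Let $N_i^\pi\le n$ be the number of pulls that $\pi$ gives to arm $i$. Condition on the history at step $t$ and on the internal randomness of $\pi$. Treat the score and the unobserved samples of each arm as one coordinate. Then $J^\pi$ is computed by a decision tree that reads coordinate $i$ exactly when $N_i^\pi>N_{t,i}$.

Resampling coordinate $i$ changes $I^*$ only if arm $i$ is best before or after the change. This has probability at most $2P_{t,i}$. Applying Lemma~\ref{lem:osss} and averaging over the randomness of $\pi$, we obtain
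\[
1-\max_iP_{t,i}\le\PP_t(J^\pi\ne I^*)+2\sum_iP_{t,i}\,\PP_t(N_i^\pi>N_{t,i}).
\]
The sum is the probability that step $t$ takes a new sample that $\pi$ also takes. There are at most $n$ such steps. Since $1-\max_iP_{t,i}$ is a supermartingale, averaging over $t<h$ gives
\begin{equation}\label{eq:aux}
\EE\big[1-\max_iP_{h,i}\mid\FF\big]\le\PP(J^\pi\ne I^*\mid\FF)+\frac{2n}h\le\PP(J^\pi\ne I^*\mid\FF)+\frac{\epsilon q}8 .
\end{equation}

\textbf{Step 2: The number of pulls when $L$ is wrong.} We claim that, for every $t$,
\begin{equation}\label{eq:pair}
\PP\big(I^*\ne L,\ J_t\notin\{I^*,L\}\mid\FF\big)\le3q^2 .
\end{equation}
The event requires two distinct arms $i,j\ne L$ with $s_i>s_L$ and $s_j'>s_L'$. Since $L$ is closed, its posterior $\nu$ no longer changes. So $s_L$ and $s_L'$ are independent draws from $\nu$, independent of the history and of the other true and drawn scores.

Fix $s_L=x$ and $s_L'=y$, and put $M(x)=\sum_{i\ne L}\PP(s_i>x\mid\FF)$. By Lemma~\ref{lem:product}, $\PP_t(s_i>x)\PP_t(s_j>y)$ is a martingale for $i\ne j$, and so is each factor. Union bounds show that the required pair of arms exists with probability at most
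\[
\min\{1,M(x),M(y),M(x)M(y)\}=\min\{1,M(x)\}\min\{1,M(y)\}.
\]
On the other hand,
\[
q\ge\int\big(1-e^{-M(x)}\big)\,\nu(dx)\ge(1-e^{-1})\int\min\{1,M(x)\}\,\nu(dx).
\]
Since $(1-e^{-1})^{-2}<3$, \eqref{eq:pair} follows.

Let $O$ be the event that the first $h$ steps contain more than $B$ pulls. At most $n$ of these pulls go to $I^*$, and none goes to $L$. We have $hq\le17n/\epsilon$ and $B-n\ge409n/\epsilon^2$. By \eqref{eq:pair} and Markov's inequality,
\begin{equation}\label{eq:over}
\PP(O,\ I^*\ne L\mid\FF)\le\frac{3hq^2}{B-n}\le\frac{51\epsilon q}{409}\le\frac{\epsilon q}8 .
\end{equation}

\textbf{Step 3: Comparison.} Consider the rule that selects $L$ on $O$ and selects $\argmax_iP_{h,i}$ otherwise. By \eqref{eq:aux} and \eqref{eq:over}, its conditional error probability is at most $\PP(J^\pi\ne I^*\mid\FF)+\epsilon q/4$. The rule depends only on the first $B$ pulls and on the numbers of idle steps, which can be simulated from the observed posteriors. Selecting the most probable arm at the end of the round does at least as well. \qed

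\subsection{Proof of Theorem \ref{thm:main}}

The number of pulls is at most $300n+10(n+B)\le4500\,n/\epsilon^2$.

By Propositions~\ref{prop:search} and~\ref{prop:needle}, $\tilde I$ is closed after Phase 3 except with probability $38\Delta+14\delta_\pi$. When it is closed, it is the closed arm with the largest imputed score. By \eqref{eq:impute}, selecting that arm gives a PFS of at most
\[
38\Delta+16\delta_\pi\le4\cdot10^5\max\{\delta,\delta_\pi\}.
\]
The same bound therefore holds for $\EE[1-\max_iP_{t,i}]$ at the start of Phase 4. Ten applications of Proposition~\ref{prop:polish} give
\[
\PFS\le\frac{\delta_\pi}{1-\epsilon/4}+\Big(\frac\epsilon4\Big)^{10}4\cdot10^5\max\{\delta,\delta_\pi\}
\le\delta_\pi+\Big(\frac13+\frac25\Big)\epsilon\max\{\delta,\delta_\pi\}.
\]
Taking the infimum over $\pi$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:lower}}

\textbf{The model.} Put $N=n/3$, $D=N/k$ and $x=1/(4k^3)$. Arms 1 and 2 are known to be feasible, and each arm $j\ge3$ is feasible with probability $x$. The objective value of arm $j$ is $2j-1$ or $2j+2$ with equal probabilities, and its $N$th sample reveals this value. A feasible arm $j\ge3$ \emph{announces} its feasibility at a sample number that is uniform on $\{1,\ldots,D\}$. All these variables are independent, and all other samples are blank. Call an arm $j\ge3$ \emph{silent} until it announces.

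Pulling every arm $D$ times identifies the feasible set. Only the two feasible arms with the largest indices can be best, and $N$ pulls of each decide between them. Hence $\PFS_n^*=0$.

\textbf{Successful windows.} Divide the $(k-2)N/4$ pulls of BFAI-TS into windows $j=3,\ldots,k$ of $N/4=kD/4$ pulls each. Window $j$ is \emph{successful} if arm $j$ announces in it, no other arm announces in it, and it contains at most $D/(2k)$ pulls of silent arms. A history within a window is \emph{regular} if all earlier windows were successful and the last two of these conditions have not yet been violated.

At a regular history, each silent arm has at most $D/2$ samples. Its posterior probability of feasibility thus lies in $[x/2,x]$. Pulling it produces an announcement with probability in $[x/D,2x/D]$.

The two highest-indexed arms known to be feasible are consecutive, and each has at most $D/2+3N/4<N$ samples. The higher one beats the lower one with posterior probability $3/4$. Hence $\max_iP_{t,i}\le3/4$, and \eqref{eq:ttts} gives, for every $\beta$,
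\[
P_{t,i}(1-P_{t,i})\le\phi_{t,i}\le4P_{t,i}.
\]
Every silent arm has $P_{t,i}\le x$. In window $j$, arm $j$ is best if it is feasible, has the larger objective value, and no higher-indexed arm is feasible. So $P_{t,j}\ge(x/4)(1-kx)$ while arm $j$ is silent, which gives $\phi_{t,j}\ge x/8$. At each regular history in window $j$, the next pull therefore
\begin{itemize}
\item goes to a silent arm with probability at most $4kx$;
\item produces some announcement with probability at most $8kx^2/D$;
\item produces the announcement of arm $j$, if it is silent, with probability at least $x^2/(8D)$.
\end{itemize}

\textbf{The probability of success.} Condition on any history in which the earlier windows were successful. The probability that regularity ends through too many silent pulls is at most
\[
\omega=\PP\big(\mathrm{Binomial}(kD/4,\,4kx)>D/(2k)\big).
\]
This binomial variable has mean $D/(4k)$, so $\omega\to0$ as $n\to\infty$. From any point in the window, the probability of a further announcement while the history is regular is at most $2k^2x^2\le1/2$. Summing over the pull at which arm $j$ announces, the window is successful with probability at least
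\[
\frac{kD}4\Big(\frac12-\omega\Big)\frac{x^2}{8D}\cdot\frac12-\omega\ \longrightarrow\ \frac{kx^2}{128}=\frac1{2048k^5}.
\]
For large $n$, this is at least $(6k)^{-5}$.

If all $k-2$ windows are successful, the final posterior still satisfies $\max_iP_{t,i}\le3/4$. Every selection rule therefore has
\[
\PFS\ge\tfrac14(6k)^{-5(k-2)}\ge(6k)^{-5k}.
\]
This completes the proof. \qed

\end{document}
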